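# Problem-Parameter-Free Federated Reinforcement Learning with $\tilde{\mathcal O}(\epsilon^{-1})$ Rounds and $\tilde{\mathcal O}(\epsilon^{-5/2})$ Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning (FRL), agents in different environments train one policy without exchanging trajectories. Under bounded importance-weight variance, recent problem-parameter-free methods find an $\epsilon$-stationary policy with $\mathcal O(\epsilon^{-3})$ trajectories and $\mathcal O(\epsilon^{-2})$ communication rounds. We improve both exponents at once, at a cost polylogarithmic in the numbers of states and actions. Our algorithm, **PF-FedSW**, uses $\tilde{\mathcal O}(\epsilon^{-5/2})$ trajectories and $\tilde{\mathcal O}(\epsilon^{-1})$ rounds. Its messages have size $\mathcal O(d)$, where $d$ is the number of policy parameters, and neither bound depends on $d$. It allows arbitrary heterogeneity, has linear speedup in the number of agents, and needs no smoothness or variance constants as input. The main tool is a public search tree of policy–model pairs, in which a step is expensive to describe only if it improves the model proportionally. The guarantees concern samples and communication; the algorithm is not computationally efficient.

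## 1 Introduction

FRL seeks a policy that performs well on average over several environments, each accessible to only one agent (Jin et al., 2022). Its two scarce resources are trajectories and communication. Wang et al. (2024) showed that $\mathcal O(\epsilon^{-3})$ trajectories and $\mathcal O(\epsilon^{-2})$ rounds suffice to reach gradient norm $\epsilon$, however much the environments differ.

The paper *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning*, cited below as [PFedPG], obtains these orders without tuning. For $N$ agents, $T$ rounds and $K$ trajectories per agent per round, its Theorems 4.4 and 4.5 bound the expected gradient norm by

$$
\mathcal O\left(\frac1{(NKT)^{1/3}}+\frac{(NK)^{1/3}}{T^{2/3}}\right). \tag{1}
$$

No choice of $K$ makes (1) decay faster than $T^{-1/2}$.

Both exponents match lower bounds for black-box gradient methods (Arjevani et al., 2023; Patel et al., 2022). FRL has more structure than those bounds allow. All participants know the policy class, and the return is linear in a single unknown measure on trajectories. This suggests a question:

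*Can this structure reduce both the number of rounds and the number of trajectories, with messages of the same size and no tuning?*

### 1.1 Main Contributions

We show that it can. Let $D=\max\{1,H\log(|\mathcal S||\mathcal A|)\}$, where $H$ is the horizon and $\mathcal S,\mathcal A$ are the state and action spaces.

- We replace (1) by
$$
\tilde{\mathcal O}\left(\frac{D^{3/10}}{(NKT)^{2/5}}+\frac{\sqrt D}{T}\right).
$$
The hidden factor is independent of $d$ and of the heterogeneity. No higher-order smoothness is assumed.
- We combine a global selection phase with a local walk. Selection leaves little return to be gained. In each round of the walk after the first, the server gains return, substantially corrects its model, or stops.
- We make selection statistically affordable in every dimension. It only has to compete with continuations of the walk, and we quantize the walk so that its description length is controlled by its progress.

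## 2 Problem Setup

**Federated Reinforcement Learning.** Agent $i\in[N]$ has an MDP $(\mathcal S,\mathcal A,\mathcal R^{(i)},\mathcal P^{(i)},\gamma,\rho^{(i)})$ with rewards in $[0,R_{\max}]$. The spaces $\mathcal S,\mathcal A$ are common and finite. Rewards, transitions and initial distributions may differ arbitrarily.

A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ lies in $\mathcal X=(\mathcal S\times\mathcal A)^H$, so $\log|\mathcal X|\le D$. Its return is $\mathcal R^{(i)}(\tau)=\sum_h\gamma^h\mathcal R^{(i)}(s_h,a_h)$. Its law under a policy $\pi_\theta$, $\theta\in\mathbb R^d$, is $p^{(i)}(\cdot\mid\theta)$. The objective is

$$
J(\theta)=\frac1N\sum_{i=1}^N\mathbb E_{\tau\sim p^{(i)}(\cdot\mid\theta)}\big[\mathcal R^{(i)}(\tau)\big].
$$

**Communication.** In one round, the server broadcasts $\mathcal O(d)$ numbers and each agent replies with $\mathcal O(d)$ numbers. Each agent may draw $KT$ trajectories in total. The policy class and the initial parameter $\theta_0$ are public. Our protocol does not encode extra information in the digits of real numbers: it sends parameter vectors, sample means, and bit strings at a rate of $d$ bits per round.

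**Importance Sampling.** We draw all trajectories with $\pi_{\theta_0}$ and write

$$
w_\theta(\tau)=\prod_{h=0}^{H-1}\frac{\pi_\theta(a_h\mid s_h)}{\pi_{\theta_0}(a_h\mid s_h)},\qquad
\langle q,\Phi\rangle=\sum_{\tau\in\mathcal X}q(\tau)\Phi(\tau).
$$

Given a scale $\Lambda\ge2$, define

$$
q^*(\tau)=\frac1{N\Lambda}\sum_i\mathcal R^{(i)}(\tau)\,p^{(i)}(\tau\mid\theta_0),\qquad
F(\theta)=J(\theta)/\Lambda=\langle q^*,w_\theta\rangle .
$$

In a *batch of size $n$*, each agent draws $\lceil n/N\rceil$ fresh trajectories. Agent $i$ forms the measure $\hat q_i$ that gives each draw $\tau$ the mass $\mathcal R^{(i)}(\tau)/(\Lambda\lceil n/N\rceil)$. The average $\hat q=\frac1N\sum_i\hat q_i$ is unbiased for $q^*$. These measures are never transmitted.

## 3 Algorithm Development

We first describe FedSW ("select and walk"), which takes a scale $\Lambda\ge2$ and an accuracy $\epsilon\in(0,1/2]$. We then remove both inputs.

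### 3.1 Algorithm Development of FedSW

Set $\delta=D^{1/4}\sqrt\epsilon$ and $r=D^{-1/4}\sqrt\epsilon$. Let $Z$ and $I$ be the least positive integers with $2^Z\epsilon^2\ge72\Lambda^2D(Z+1)^2$ and $2^{1-I}\le\delta$. Define

$$
\alpha=\frac{\epsilon}{6Z+6},\quad
\lambda=\frac{\alpha^2}{4\Lambda^2D},\quad
T_w=\Big\lceil\frac{17\Lambda^5\sqrt D}{\epsilon}\Big\rceil,\quad
\iota=\log\frac{6T_w+4I}{\epsilon},\quad
n_0=\frac{2^{11}\Lambda^3\iota}{\alpha^2}.
$$

All ties and choices of nets are resolved by fixed public rules.

**Surrogate Models.** Let $\bar w(\tau)=\sup_\theta w_\theta(\tau)$, which is finite because action probabilities are at most one. Put $\nu=1/(|\mathcal X|\bar w^2)$ and

$$
\mathcal Q=\{q\in\mathbb R^{\mathcal X}:\ q\ge\nu,\ \langle q,w_\theta^2\rangle\le\Lambda\ \text{for all }\theta\}.
$$

This set is compact and convex, and it contains $\nu$. A model $q\in\mathcal Q$ predicts the return $F_q(\theta)=\langle q-\nu,w_\theta\rangle$. The correct model is $q^\circ=q^*+\nu$. We compare nonnegative measures by the generalized relative entropy

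$$
B(p\|q)=\langle p,\log(p/q)\rangle-\langle p,1\rangle+\langle q,1\rangle .
$$

**Public Search Tree.** A node $v$ carries a label $(\theta,q)\in\mathbb R^d\times\mathcal Q$. Its *probe* is

$$
y\in\operatorname*{argmax}_{\|x-\theta\|\le r}\ \{F_q(x)-5\epsilon\|x-\theta\|\}. \tag{2}
$$

The quantities to be measured at $v$ are given by the affine map

$$
m(p)=\Big(\nabla F_p(\theta),\ \nabla F_p(y),\ \frac{F_p(y)-F_p(\theta)}r\Big)\in\mathbb R^{2d+1}.
$$

For $k\in\{1,2,4,\dots,2^Z\}$, let

$$
C_k=\{m(p):p\in\mathcal Q,\ B(p\|q)\le k\alpha^2\}.
$$

This set is nonempty, compact and convex. Let $\mathcal N_k$ be a maximal subset of $C_k$ with pairwise distances greater than $\alpha$. Every point of $C_k$ is then within $\alpha$ of $\mathcal N_k$.

For $k>1$ and $z\in\mathcal N_k$, let $z^-$ be the Euclidean projection of $z$ onto $C_{k/2}$. Define

$$
U_{1,z}=\{x:\|x-z\|\le\epsilon/2\},\qquad
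U_{k,z}=\{x:\|x-z\|\le\epsilon/2,\ \|x-z\|\le\|x-z^-\|\}\quad(k>1).
$$

Each of these sets is closed and convex and contains $z$.

The node $v$ has one child for each pair $(k,z)$ with $z\in\mathcal N_k$, joined to it by an edge of *weight* $k$. The child's model is

$$
q'=\operatorname*{argmin}\{B(p\|q):p\in\mathcal Q,\ m(p)\in U_{k,z}\}. \tag{3}
$$

If $F_{q'}(y)-F_{q'}(\theta)\ge2\epsilon r$, the child has label $(y,q')$ and the edge is a *move*. Otherwise its label is $(\theta,q')$ and the edge is a *stay*. The subtree below a node depends only on its label, so every participant can construct it.

**Quantization.** Given an estimate $\hat m$ of $m(q^\circ)$, the procedure $\mathrm{Child}(v,\hat m)$ works as follows.

1. Set $k=2^Z$, and let $z$ be a point of $\mathcal N_k$ nearest to $\hat m$.
2. While $k>1$ and $\|\hat m-z^-\|\le\|\hat m-z\|+2\alpha$, replace $z$ by a point of $\mathcal N_{k/2}$ nearest to $z^-$, and halve $k$.
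3. Return the child $(k,z)$.

**Federated Selection.** The procedure $\mathrm{Select}$ takes an accuracy $\xi\in(0,1]$ and a public list of at most $e^\ell$ candidates, where $\ell\ge1$. Each candidate has a score $\langle q^*,\varphi\rangle+b$, with a public function $\varphi\ge0$ and a public number $b$.

Put $\eta=\xi/(24\Lambda)$ and $\bar\varphi=\min\{\varphi,1/(2\eta)\}$, and draw a batch of size $(\ell+\iota)/\eta^2$. Agent $i$ initializes $\mu_i$ to the uniform distribution on $\mathcal X$. As long as some candidate and sign $s\in\{\pm1\}$ satisfy

$$
s\langle\hat q_i-\mu_i,\bar\varphi\rangle>\eta\big(1+\langle\hat q_i,\bar\varphi^2\rangle\big), \tag{4}
$$

the agent uploads that candidate's index and the sign, and sets $\mu_i\leftarrow\mu_i(1+s\eta\bar\varphi)$. The server replays these updates. It then announces a candidate maximizing $\langle\frac1N\sum_i\mu_i,\bar\varphi\rangle+b$.

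**Warm Start.** For a node $v$ with label $(\theta,q)$, define the potential

$$
\Psi(v)=F(\theta)-\frac{B(q^\circ\|q)}{2\Lambda^2D}.
$$

Up to a constant independent of $v$, it equals $\langle q^*,\varphi_v\rangle+b_v$, where

$$
\varphi_v=w_\theta+\frac{\log(q/\nu)}{2\Lambda^2D},\qquad
b_v=\frac{\langle\nu,\log(q/\nu)\rangle-\langle q,1\rangle}{2\Lambda^2D}.
$$

It can therefore serve as a score in $\mathrm{Select}$. Write $\mathrm{wt}(v,u)$ for the total weight of the path from $v$ to a descendant $u$. A node counts as its own descendant. The starting node is chosen in one of three ways.

- **If $\delta\ge1$,** start at $(\theta_0,\nu)$.
- **If $\delta<1$ and $d\le\delta/\lambda$,** take a $\delta/(4\Lambda)$-net of the ball $\|x-\theta_0\|\le2/\epsilon$ with at most $(1+16\Lambda/(\epsilon\delta))^d$ points. Apply $\mathrm{Select}$ to it with score $F(x)-\frac\epsilon2\|x-\theta_0\|$ and accuracy $\delta/2$. Start at $(\theta,\nu)$, where $\theta$ is the selected point.
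- **If $\delta<1$ and $d>\delta/\lambda$,** let $v_0$ have label $(\theta_0,\nu)$, and put $\delta_j=2^{1-j}$ and $\lambda_j=j\lambda/I$. For $j=0,\dots,I-1$, list the descendants $u$ of $v_j$ with $\mathrm{wt}(v_j,u)\le I\delta_j/\lambda$. Obtain $v_{j+1}$ by applying $\mathrm{Select}$ with score $\Psi(u)-\lambda_{j+1}\mathrm{wt}(v_j,u)$ and accuracy $\delta_{j+1}$. Start at $v_I$.

**Variance-Reduced Measurements.** Let $[x]_c=x\min\{1,c/\|x\|\}$, with $[0]_c=0$. For a vector-valued function $\Phi$, define

$$
\mathrm{Est}(\Phi;n,V,k)=\langle\hat q,[\Phi]_c\rangle,\qquad c=\sqrt{knV/\iota},
$$

using a fresh batch of size $n$. The server obtains this vector by averaging one reply from each agent.

Let $\theta^t$ and $y^t$ be the policy and probe in round $t$ of the walk, and let $P=\lceil1/r\rceil$. The server tracks $\nabla F(\theta^t)$ by

$$
g^t=\begin{cases}
\mathrm{Est}(\nabla w_{\theta^t};\,n_0,\Lambda^3,1),&P\text{ divides }t,\\
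g^{t-1}+\mathrm{Est}(\nabla w_{\theta^t}-\nabla w_{\theta^{t-1}};\,rn_0,\Lambda^3r^2,P),&\text{otherwise}.
\end{cases}
$$

It also obtains $(\hat\Xi_1,\hat\Xi_2)=\mathrm{Est}(\Xi;rn_0,2\Lambda^3r^2,1)$ for

$$
\Xi=\Big(\nabla w_{y^t}-\nabla w_{\theta^t},\ \frac{w_{y^t}-w_{\theta^t}-\nabla w_{\theta^t}^\top(y^t-\theta^t)}r\Big),
$$

and forms

$$
\hat m^t=\Big(g^t,\ g^t+\hat\Xi_1,\ \frac{(g^t)^\top(y^t-\theta^t)}r+\hat\Xi_2\Big). \tag{5}
$$

This takes one round, in which each agent uploads $2d+1$ numbers.

---

**Algorithm 1** Description of FedSW$(\Lambda,\epsilon)$

1. Compute the warm start $v^0$.
2. **For** $t=0,\dots,T_w-1$:
   - Compute the probe $y^t$ of $v^t$, and broadcast $(\theta^t,y^t)$.
   - Form $\hat m^t$ by (5).
   - If the second block of $\hat m^t$ has norm at most $10\epsilon$, **return** $y^t$.
   - Set $v^{t+1}=\mathrm{Child}(v^t,\hat m^t)$.
3. **Return** $\theta_0$.

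---

### 3.2 Algorithm Development of PF-FedSW

Checking a gradient is cheaper than finding a stationary point. We can therefore try a logarithmic grid of inputs within the same budget and compare the outputs.

---

**Algorithm 2** Description of PF-FedSW$(N,K,T)$

1. Set $Y=\lceil\log_2(2T)\rceil$ and $T'=\lfloor T/(2Y^2)\rfloor$. If $T'=0$, **return** $\theta_0$.
2. For each $(j,j')\in[Y]^2$, run FedSW$(2^j,2^{-j'})$. A run that would exceed $T'$ rounds or $KT'$ trajectories per agent is stopped and returns $\theta_0$.
3. Each agent draws $\lceil KT/2\rceil$ fresh trajectories. For each of the $Y^2$ outputs $x$, use one round to estimate $\nabla J(x)$ by the pooled mean of $\mathcal R^{(i)}(\tau)\nabla w_x(\tau)$.
4. **Return** an output whose estimate has the smallest norm.

---

## 4 Theoretical Analysis

We use two assumptions.

**Assumption 4.1.** For all $s,a$, the function $\theta\mapsto\log\pi_\theta(a\mid s)$ is twice differentiable, with $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

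This is Assumption 4.1 of [PFedPG].

**Assumption 4.2.** For all $i$ and $\theta$, we have $\mathrm{Var}_{\tau\sim p^{(i)}(\cdot\mid\theta_0)}(w_\theta(\tau))\le W$.

Assumption 4.3 of [PFedPG] requires this for every behavior policy. We need it only for $\pi_{\theta_0}$. Define

$$
\Lambda_*=\max\Big\{\frac{R_{\max}}{1-\gamma},\ H^2G^2+HM,\ W+2\Big\}.
$$

**Theorem 4.3.** *There is an absolute constant $c\ge1$ with the following property. Suppose Assumptions 4.1 and 4.2 hold, $\Lambda\ge\Lambda_*$ and $\epsilon\in(0,1/2]$. Put $A=(\Lambda\log(2D/\epsilon))^c$. Then FedSW uses at most $A\sqrt D/\epsilon$ rounds and*

$$
A\left(\frac{D^{3/4}}{N\epsilon^{5/2}}+\frac{\sqrt D}{\epsilon}\right)
$$

*trajectories per agent. With probability at least $1-\epsilon$, its output $\hat\theta$ satisfies $\|\nabla J(\hat\theta)\|\le11\Lambda\epsilon$.*

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Under Assumptions 4.1 and 4.2, for all $N,K,T,d\ge1$, PF-FedSW uses at most $T$ rounds and $KT$ trajectories per agent, and its output satisfies*

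$$
\mathbb E\|\nabla J(\hat\theta)\|\le\big(\Lambda_*\log(8DT)\big)^C\left(\frac{D^{3/10}}{(NKT)^{2/5}}+\frac{\sqrt D}{T}\right).
$$

*Remark 4.5.* Accuracy $\epsilon$ is reached with $T=\tilde{\mathcal O}(\sqrt D/\epsilon)$ rounds and $\tilde{\mathcal O}(D^{3/4}\epsilon^{-5/2}/N)$ trajectories per agent, for every $N\le D^{1/4}\epsilon^{-3/2}$. The corresponding range of linear speedup in (1) is $N=\mathcal O(\epsilon^{-1})$. PF-FedSW is not given $G$, $M$, $W$ or $R_{\max}$.

*Remark 4.6.* Up to the hidden factors, the round bound improves on (1) when $D\ll\epsilon^{-2}$, and the sample bound does so when $D\ll\epsilon^{-2/3}$. Both therefore improve even for state spaces exponentially large in a power of $1/\epsilon$.

The proofs use only that agent $i$ draws independent pairs $(\tau,R)\in\mathcal X\times[0,\Lambda_*]$ with local objective $\mathbb E[Rw_\theta(\tau)]$. They thus also cover continuous states that the policy reads at finite precision, with $\mathcal S$ replaced by the set of policy inputs.

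*Remark 4.7.* The improvement has costs. The bounds depend on $D$, whereas (1) does not, and their dependence on $\Lambda_*$ is a polynomial of higher degree. The algorithm performs exact optimization over exponentially large objects, both at the server and at the agents. Trajectories are not transmitted, but we prove no formal privacy guarantee. We also do not claim that the new exponents are optimal.

## 5 Comparison with Prior Works

Table 1 lists policy-based FRL methods that allow arbitrary heterogeneity and use messages of size $\mathcal O(d)$.

Table 1: Cost of reaching $\mathbb E\|\nabla J\|\le\epsilon$, within each method's range of linear speedup.

| Algorithm | Trajectories per agent | Rounds | Problem-parameter-free | Efficient computation |
|---|---|---|---|---|
| FedSVRPG-M, FedHAPG-M (Wang et al., 2024) | $\mathcal O(\epsilon^{-3}/N)$ | $\mathcal O(\epsilon^{-2})$ | ✗ | ✓ |
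| PFedPG-VR, PFedPG-HA [PFedPG] | $\mathcal O(\epsilon^{-3}/N)$ | $\mathcal O(\epsilon^{-2})$ | ✓ | ✓ |
| **PF-FedSW** (this paper) | $\tilde{\mathcal O}(D^{3/4}\epsilon^{-5/2}/N)$ | $\tilde{\mathcal O}(\sqrt D\,\epsilon^{-1})$ | ✓ | ✗ |

**Relation to Lower Bounds.** The $\epsilon^{-3}$ bound of Arjevani et al. (2023) concerns black-box stochastic gradients. Paczolay et al. (2026) prove a policy-optimization counterpart in a model that hides states and actions. The communication bounds of Patel et al. (2022) concern distributed zero-respecting algorithms. FedSW lies outside these models because it evaluates the known policy class on hypothetical trajectories.

**No Higher-Order Smoothness.** With a Lipschitz Hessian or third derivative, exact gradient methods attain $\tilde{\mathcal O}(\epsilon^{-7/4})$ or $\tilde{\mathcal O}(\epsilon^{-5/3})$ iterations, respectively (Carmon et al., 2017). Zhou (2026) gives matching lower bounds. Cubic Newton attains $\mathcal O(\epsilon^{-3/2})$ iterations with full Hessians (Nesterov & Polyak, 2006). Our round exponent is smaller than all three and needs only two bounded derivatives.

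**No Similarity Assumption.** Proxy methods reduce the number of queries when a given surrogate has a Hessian close to that of the objective (Woodworth et al., 2023). FedSW needs no such surrogate in advance. It learns one, and the cost of doing so is included in Theorem 4.3.

## 6 Conclusions

Under bounded importance-weight variance, heterogeneous FRL can be solved without tuning in $\tilde{\mathcal O}(\epsilon^{-1})$ rounds and $\tilde{\mathcal O}(\epsilon^{-5/2})$ trajectories, with polylogarithmic dependence on the sizes of the state and action spaces. We leave open whether the round bound is optimal for messages of size $\mathcal O(d)$, and whether a computationally efficient method can attain it.

## A Additional Discussion on Related Works

**Learning a Measure from Queries.** Correcting a public distribution when it answers a query badly, and counting corrections by relative entropy, is the method of Hardt & Rothblum (2010) and Gupta et al. (2011). Ullman (2015) applies it to gradients of convex losses. Multiplicative weights reduce communication in Balcan et al. (2012) and Daumé et al. (2012), and Goetz & Tewari (2020) use synthetic data as federated messages. Our procedure $\mathrm{Select}$ belongs to this line. It uses the second-order update of Cesa-Bianchi et al. (2007) to handle large importance weights.

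**Description Length and Local Search.** Penalizing likelihood by code length follows Barron & Cover (1991), and Dwork et al. (2015) use description length to control adaptive overfitting. The projection (3) is that of Csiszár (1975), and the distance penalties follow Ekeland (1974). The gradient tracker is a clipped form of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Grid search followed by validation is standard.

Our contribution is the quantized tree, the selection of a starting node by a joint return–likelihood potential, and the resulting rates.

## B Notation

Norms are Euclidean for vectors and spectral for matrices. In Sections C and D, Assumptions 4.1 and 4.2 hold and $\Lambda\ge\Lambda_*$. There, $\tilde{\mathcal O}$ hides an absolute power of $\Lambda\log(2D/\epsilon)$ and nothing else. In particular,

$$
Z,I,\iota=\tilde{\mathcal O}(1),\qquad 1/\lambda=\tilde{\mathcal O}(D/\epsilon^2),\qquad n_0=\tilde{\mathcal O}(\epsilon^{-2}).
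$$

The parameter choices give $r\le1$, $\lambda\le\epsilon r/2\le\delta$, $2^Z\alpha^2\ge2\Lambda^2D$, and

$$
\frac D{\delta^2}=\frac{\delta}{\epsilon r}=\frac{Dr^2}{\epsilon^2}=\frac{\sqrt D}{\epsilon}. \tag{6}
$$

## C Useful Lemmas and Inequalities

Differentiating $w_\theta$ gives $\|\nabla w_\theta\|\le HGw_\theta$ and $\|\nabla^2w_\theta\|\le(H^2G^2+HM)w_\theta$. Returns lie in $[0,\Lambda]$, and $w_\theta$ has mean one under each $p^{(i)}(\cdot\mid\theta_0)$. Hence

$$
\|\nabla w_\theta\|,\ \|\nabla^2w_\theta\|\le\Lambda w_\theta,\qquad
\langle q^*,w_\theta^2\rangle\le\Lambda-1,\qquad
0\le F\le1,\qquad\|\nabla F\|\le\Lambda. \tag{7}
$$

**Proposition C.1.** (Bernstein form of Theorem 3.4 in Pinelis (1994)) *Let $(S_t)$ be a martingale in a Euclidean space with $S_0=0$. Suppose that, almost surely, its increments have norm at most $b$ and their conditional second moments sum to at most $V$. Then, for every $x>0$,*

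$$
\mathbb P\Big(\max_t\|S_t\|>\sqrt{2Vx}+\tfrac23bx\Big)\le2e^{-x}.
$$

**Lemma C.2.** *Let $\Phi_1,\dots,\Phi_k$ satisfy $\langle q^*,\|\Phi_j\|^2\rangle\le V$, with each $\Phi_j$ chosen before its batch is drawn. With probability at least $1-2e^{-\iota}$, for all $k'\le k$,*

$$
\Big\|\sum_{j\le k'}\big(\mathrm{Est}(\Phi_j;n,V,k)-\langle q^*,\Phi_j\rangle\big)\Big\|\le4\sqrt{kV\iota/n}.
$$

*Proof.* Let $c=\sqrt{knV/\iota}$. Since $\|x-[x]_c\|\le\|x\|^2/(4c)$, clipping contributes a total bias of at most $kV/(4c)$.

Reveal the trajectories one at a time. The centered clipped terms form a martingale with increments of norm at most $2c/n$. Its conditional second moments sum to at most $kV/n$, because $(\mathcal R^{(i)}/\Lambda)^2\le\mathcal R^{(i)}/\Lambda$. By Proposition C.1, the total error is at most $(\frac14+\sqrt2+\frac43)\sqrt{kV\iota/n}$ with the stated probability. $\square$

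**Lemma C.3.** *We have $q^\circ\in\mathcal Q$. For all $q,q'\in\mathcal Q$:*

1. *$0\le\log(q/\nu)\le\Lambda D$ and $B(q^\circ\|q)\le2\Lambda^2D$.*
2. *$\|\nabla^2(F_{q'}-F_q)(\theta)\|\le2\sqrt{\Lambda^3B(q'\|q)}$ for all $\theta$.*
3. *If $q'$ minimizes $B(\cdot\|q)$ over a convex subset of $\mathcal Q$ containing $q^\circ$, then $B(q^\circ\|q)-B(q^\circ\|q')\ge B(q'\|q)$.*

*Proof.* Since $\langle\nu,w_\theta^2\rangle\le1$, (7) gives $q^\circ\in\mathcal Q$.

For part 1, the definition of $\mathcal Q$ gives $q(\tau)\bar w(\tau)^2\le\Lambda$, so $1\le q/\nu\le\Lambda|\mathcal X|$. Also $\log\Lambda+D\le\Lambda D$. Taking $\theta=\theta_0$ shows that every member of $\mathcal Q$ has mass at most $\Lambda$. Therefore

$$
B(q^\circ\|q)\le\langle q^\circ,\log(q^\circ/\nu)\rangle+\langle q,1\rangle\le\Lambda^2D+\Lambda\le2\Lambda^2D.
$$

For part 2, the inequality $\log x\ge2(1-x^{-1/2})$ gives $B(q'\|q)\ge\sum_\tau(\sqrt{q'}-\sqrt q)^2$. By (7) and Cauchy–Schwarz, the Hessian has norm at most

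$$
\Lambda\langle|q'-q|,w_\theta\rangle\le\Lambda\sqrt{B(q'\|q)}\sqrt{2\langle q+q',w_\theta^2\rangle}\le2\sqrt{\Lambda^3B(q'\|q)}.
$$

For part 3, the left side minus the right side equals $\langle q^\circ-q',\log(q'/q)\rangle$. This is nonnegative by first-order optimality of $q'$. $\square$

By part 1 and (7), every node $v$ satisfies

$$
-1\le\Psi(v)\le1,\qquad\varphi_v\ge0,\qquad\langle q^*,\varphi_v^2\rangle\le2\Lambda. \tag{8}
$$

## D Convergence Analysis for FedSW

The first two lemmas show that there are few light paths and that heavy edges bring proportional progress.

**Lemma D.1.** *For every $x\ge0$, a node $v$ has at most $2\exp(50\Lambda^3x)$ descendants $u$ with $\mathrm{wt}(v,u)\le x$.*

**Lemma D.2.** *Let $v$ have model $q$, and suppose $\|\hat m-m(q^\circ)\|\le\alpha$. If $\mathrm{Child}(v,\hat m)$ has model $q'$ and edge weight $k$, then*

$$
\|m(q')-m(q^\circ)\|\le\epsilon,\qquad
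B(q^\circ\|q)-B(q^\circ\|q')\ge B(q'\|q)\ge\frac{(k-1)\alpha^2}2.
$$

The next three control the steps that use data.

**Lemma D.3.** *Suppose every listed function satisfies $\langle q^*,\varphi^2\rangle\le2\Lambda$. Then $\mathrm{Select}$ uses a batch of size $\tilde{\mathcal O}(\ell/\xi^2)$ and $\tilde{\mathcal O}(D\ell/\xi^2)$ bits per agent. With probability at least $1-4e^{-\iota}$, its output has score within $\xi$ of the largest listed score.*

**Lemma D.4.** *The warm start uses $\tilde{\mathcal O}(\sqrt D/\epsilon)$ rounds and at most $I$ batches, of total size $\tilde{\mathcal O}(D^{3/4}\epsilon^{-5/2})$. With probability at least $1-4Ie^{-\iota}$, its output $v$, with policy $\theta$, satisfies at least one of*

$$
F(x)-F(\theta)\le\delta+\tfrac\epsilon2\|x-\theta\|\quad\text{for all }x\in\mathbb R^d, \tag{9}
$$

$$
\Psi(u)-\Psi(v)\le\delta+\lambda\,\mathrm{wt}(v,u)\quad\text{for all descendants }u\text{ of }v. \tag{10}
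$$

**Lemma D.5.** *The walk uses at most $2T_w$ batches, of total size $\tilde{\mathcal O}(D^{1/4}\epsilon^{-5/2})$. With probability at least $1-6T_we^{-\iota}$, every executed round satisfies $\|\hat m^t-m(q^\circ)\|\le\alpha$, where $m$ is the map of the node $v^t$.*

We prove these in Sections D.1–D.5 and combine them in Section D.6.

### D.1 Proof of Lemma D.1

Fix a node with label $(\theta,q)$ and probe $y$. We have $m(p)=\langle p-\nu,\Phi\rangle$ for

$$
\Phi=\big(\nabla w_\theta,\ \nabla w_y,\ (w_y-w_\theta)/r\big).
$$

Write the last block as an integral of $\nabla w$ along the segment from $\theta$ to $y$. Then (7) and Jensen's inequality give $\langle p,\|\Phi\|^2\rangle\le3\Lambda^3$ for every $p\in\mathcal Q$.

We bound $|\mathcal N_k|$ through an auxiliary estimation problem. For each $z\in\mathcal N_k$, choose $p_z\in\mathcal Q$ with $m(p_z)=z$ and $B(p_z\|q)\le k\alpha^2$. Draw $z$ uniformly from $\mathcal N_k$. Then draw independent Poisson counts $n_\tau$ with means $tp_z(\tau)$, where $t=24\Lambda^3/\alpha^2$.

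The vector $t^{-1}\sum_\tau n_\tau\Phi(\tau)-\langle\nu,\Phi\rangle$ has conditional mean $z$ and mean squared error at most $3\Lambda^3/t=\alpha^2/8$. By Markov's inequality, it is within $\alpha/2$ of $z$ with probability at least $1/2$. In that case it identifies $z$.

Given $z$, the law of the counts has relative entropy $tB(p_z\|q)\le24\Lambda^3k$ with respect to independent Poisson counts with means $tq(\tau)$. This also bounds the mutual information between $z$ and the counts. Fano's inequality yields

$$
\log|\mathcal N_k|\le2(24\Lambda^3k+\log2)\le49\Lambda^3k.
$$

Since $\Lambda\ge2$, every node satisfies $\sum_k|\mathcal N_k|e^{-50\Lambda^3k}\le1/2$. Summing over generations gives

$$
\sum_{u\text{ descendant of }v}e^{-50\Lambda^3\mathrm{wt}(v,u)}\le2,
$$

which implies the claim. $\square$

### D.2 Proof of Lemma D.2

Write $m^\circ=m(q^\circ)$. Lemma C.3(1) gives $m^\circ\in C_{2^Z}$, so the initial point $z$ satisfies $\|\hat m-z\|\le2\alpha$. Each iteration increases this distance by at most $3\alpha$, and there are at most $Z$ iterations. The final point therefore satisfies

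$$
\|m^\circ-z\|\le(3Z+3)\alpha=\epsilon/2.
$$

If the final weight is $k=1$, this shows that $m^\circ\in U_{1,z}$.

If $k>1$, the loop ended because $\|\hat m-z^-\|>\|\hat m-z\|+2\alpha$. Hence $\|m^\circ-z^-\|>\|m^\circ-z\|$, so $m^\circ\in U_{k,z}$ and $z^-\ne z$. For every $x\in C_{k/2}$, the projection property gives

$$
\|x-z\|^2\ge\|x-z^-\|^2+\|z^--z\|^2>\|x-z^-\|^2.
$$

Thus $U_{k,z}$ is disjoint from $C_{k/2}$. Since $m(q')\in U_{k,z}$, it follows that $B(q'\|q)>k\alpha^2/2$.

In both cases $q^\circ$ is feasible in (3), so Lemma C.3(3) applies. Finally, $m(q')$ and $m^\circ$ both lie within $\epsilon/2$ of $z$. $\square$

### D.3 Proof of Lemma D.3

We have $|\eta\bar\varphi|\le1/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By (4), an update decreases $B(\hat q_i\|\mu_i)$ by

$$
\langle\hat q_i,\log(1+s\eta\bar\varphi)\rangle-s\eta\langle\mu_i,\bar\varphi\rangle
\ge s\eta\langle\hat q_i-\mu_i,\bar\varphi\rangle-\eta^2\langle\hat q_i,\bar\varphi^2\rangle>\eta^2.
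$$

The measure $\hat q_i$ has mass at most one, so the initial divergence is at most $D+1\le2D$. There are thus at most $2D/\eta^2$ updates, each described by $\mathcal O(\ell)$ bits. This proves the communication bound, and the batch size is as stated by definition.

Let $\mu=\frac1N\sum_i\mu_i$. At termination, (4) fails for every agent, candidate and sign. Averaging over agents gives

$$
|\langle\hat q-\mu,\bar\varphi\rangle|\le\eta+\eta\langle\hat q,\bar\varphi^2\rangle. \tag{11}
$$

Only the pooled second moment appears here. This is why no individual agent needs a large sample.

Put $V=2\Lambda$. Both functions $\psi\in\{\bar\varphi,2\eta\bar\varphi^2\}$ satisfy $0\le\psi\le1/(2\eta)$ and $\langle q^*,\psi^2\rangle\le V$. Apply Proposition C.1 with $x=\ell+\iota$ and take a union bound. With probability at least $1-4e^{-\iota}$, all these functions satisfy

$$
|\langle\hat q-q^*,\psi\rangle|\le\eta\big(\sqrt{2V}+\tfrac13\big)\le2\eta V.
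$$

On this event, the right side of (11) is at most $\eta+2\eta V$. Moreover, $0\le\varphi-\bar\varphi\le\eta\varphi^2/2$. Consequently,

$$
|\langle\mu,\bar\varphi\rangle-\langle q^*,\varphi\rangle|\le(\eta+2\eta V)+2\eta V+\frac{\eta V}2\le6\eta V=\frac\xi2
$$

for every candidate. Maximizing the estimated score therefore loses at most $\xi$. $\square$

### D.4 Proof of Lemma D.4

If $\delta\ge1$, then (9) follows from $0\le F\le1$ at no cost. Assume $\delta<1$. Lemma D.3 applies to all lists below, by (7) and (8).

**Case $d\le\delta/\lambda$.** The function $f(x)=F(x)-\frac\epsilon2\|x-\theta_0\|$ is $2\Lambda$-Lipschitz. It is nonnegative at $\theta_0$ and negative outside the ball of radius $2/\epsilon$ around $\theta_0$. The net loses at most $\delta/2$ relative to $\max f$, and successful selection loses at most another $\delta/2$. Thus $f(x)\le f(\theta)+\delta$ for all $x$, and the triangle inequality gives (9).

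Here $\ell=\tilde{\mathcal O}(d)$. The batch size is $\tilde{\mathcal O}(d/\delta^2)\le\tilde{\mathcal O}(1/(\lambda\delta))$, and each agent sends $\tilde{\mathcal O}(dD/\delta^2)$ bits.

**Case $d>\delta/\lambda$.** Each stage uses a fresh batch, so all $I$ selections succeed with probability at least $1-4Ie^{-\iota}$. On this event we prove by induction that

$$
\Psi(u)-\Psi(v_j)\le\delta_j+\lambda_j\mathrm{wt}(v_j,u)\quad\text{for all descendants }u\text{ of }v_j. \tag{12}
$$

For $j=0$, this follows from (8). Assume it for $j$, and write $f_j(u)=\Psi(u)-\lambda_{j+1}\mathrm{wt}(v_j,u)$. A descendant $u$ that is not listed at stage $j$ satisfies

$$
f_j(u)\le\Psi(v_j)+\delta_j-\frac\lambda I\mathrm{wt}(v_j,u)<\Psi(v_j)=f_j(v_j).
$$

The node $v_j$ itself is listed. Hence $f_j(u)\le f_j(v_{j+1})+\delta_{j+1}$ for every descendant $u$ of $v_j$, listed or not. Restricting to descendants of $v_{j+1}$ and using additivity of weights gives (12) for $j+1$. At $j=I$ we obtain (10).

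For $j<I$ we have $\delta_j>\delta\ge\lambda$, so Lemma D.1 allows $\ell=\tilde{\mathcal O}(\delta_j/\lambda)$ at stage $j$. The batch sizes sum to

$$
\sum_{j<I}\tilde{\mathcal O}\Big(\frac1{\lambda\delta_j}\Big)=\tilde{\mathcal O}\Big(\frac1{\lambda\delta}\Big).
$$

Each agent sends $\tilde{\mathcal O}(D/(\lambda\delta))\le\tilde{\mathcal O}(dD/\delta^2)$ bits.

**Costs in both cases.** The total batch size is $\tilde{\mathcal O}(1/(\lambda\delta))=\tilde{\mathcal O}(D^{3/4}\epsilon^{-5/2})$. The server's announcements obey the same bit bound as the uploads. At $d$ bits per round, the warm start takes $\tilde{\mathcal O}(D/\delta^2+I)$ rounds, which is $\tilde{\mathcal O}(\sqrt D/\epsilon)$ by (6). $\square$

### D.5 Proof of Lemma D.5

Both $\|y^t-\theta^t\|$ and $\|\theta^t-\theta^{t-1}\|$ are at most $r$. Taylor's formula, (7) and Jensen's inequality give

$$
\langle q^*,\|\nabla w_{\theta^t}\|^2\rangle\le\Lambda^3,\quad
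\langle q^*,\|\nabla w_{\theta^t}-\nabla w_{\theta^{t-1}}\|^2\rangle\le\Lambda^3r^2,\quad
\langle q^*,\|\Xi\|^2\rangle\le2\Lambda^3r^2.
$$

These bounds hold regardless of earlier estimation errors.

Apply Lemma C.2 to each reset of $g^t$, to each estimate of $\Xi$, and to each sequence of increments between resets, padded with zeros to length $P$. There are at most $3T_w$ applications. Since $P\le2/r$ and $r\le1$, each gives an error of at most $4\sqrt{2\Lambda^3\iota/n_0}=\alpha/8$.

When all of them succeed, $\|g^t-\nabla F(\theta^t)\|\le\alpha/4$. By (5),

$$
\|\hat m^t-m(q^\circ)\|\le\frac{\sqrt3\,\alpha}4+\frac\alpha8<\alpha.
$$

Each round uses two batches. Their total size over the walk is at most

$$
\lceil T_w/P\rceil n_0+2T_wrn_0\le(1+3rT_w)n_0=\tilde{\mathcal O}(D^{1/4}\epsilon^{-5/2}).\qquad\square
$$

### D.6 Proof of Theorem 4.3

A batch of size $n$ costs each agent at most $n/N+1$ trajectories. The resource bounds therefore follow from Lemmas D.4 and D.5. By the choice of $\iota$, the events of both lemmas hold together with probability at least $1-\epsilon$. We work on this event.

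If the walk returns a probe $y$, then $\|\nabla F(y)\|\le10\epsilon+\alpha\le11\epsilon$, as required. Suppose instead that it traverses $T_w$ edges, of which $n_{\rm m}$ are moves and $n_{\rm s}$ are stays. We derive a contradiction.

**Counting stays.** By Lemma D.2, the model of a child predicts the gradients at the parent's policy and probe to within $\epsilon$. The child's policy is one of these two points. Hence every visited node $(\theta,q)$ after the first satisfies $\|\nabla F_q(\theta)-\nabla F(\theta)\|\le\epsilon$.

Consider a stay from such a node, with probe $y$ and new model $q'$. Put $E=F_{q'}-F_q$, so that $\|\nabla E(\theta)\|\le2\epsilon$. We claim that $\|\nabla E(x)\|>3\epsilon$ at some point $x$ of the segment $[\theta,y]$.

- If $\|y-\theta\|=r$, then (2) gives $F_q(y)-F_q(\theta)\ge5\epsilon r$. Because the edge is a stay, $F_{q'}(y)-F_{q'}(\theta)<2\epsilon r$. The claim follows from the mean value theorem.
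- If $\|y-\theta\|<r$, then optimality in (2) gives $\|\nabla F_q(y)\|\le5\epsilon$. The walk did not stop, so $\|\nabla F_{q'}(y)\|>10\epsilon-\alpha-\epsilon\ge8\epsilon$. The claim holds with $x=y$.

Thus $\nabla E$ changes by more than $\epsilon$ over a distance of at most $r$. Lemma C.3(2) gives $B(q'\|q)\ge\epsilon^2/(4\Lambda^3r^2)$.

By Lemma D.2, $B(q^\circ\|q)$ never increases along the walk, and it drops by at least this amount at each such stay. It is nonnegative and starts at no more than $2\Lambda^2D$. Using (6), we get

$$
n_{\rm s}\le1+8\Lambda^5\sqrt D/\epsilon. \tag{13}
$$

**Counting moves.** At a move, the new model predicts a gain of at least $2\epsilon r$. By Lemma D.2, the true gain in $F$ is at least $\epsilon r$.

Suppose the starting node satisfies (9). The total displacement is at most $n_{\rm m}r$, so $n_{\rm m}\epsilon r\le\delta+n_{\rm m}\epsilon r/2$.

Suppose instead that it satisfies (10), and let $\omega$ be the total weight of the traversed edges. By Lemma D.2, an edge of weight $k$ increases the model term of $\Psi$ by at least $\lambda(k-1)$. Therefore

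$$
n_{\rm m}\epsilon r+\lambda(\omega-n_{\rm m}-n_{\rm s})\le\Psi(v^{T_w})-\Psi(v^0)\le\delta+\lambda\omega .
$$

The terms in $\omega$ cancel, and $\lambda\le\epsilon r/2$.

In either case,

$$
n_{\rm m}\le\frac{2\delta}{\epsilon r}+n_{\rm s}=\frac{2\sqrt D}\epsilon+n_{\rm s}.
$$

Combining this with (13) and $\Lambda\ge2$ gives

$$
T_w=n_{\rm m}+n_{\rm s}\le2+(2+16\Lambda^5)\frac{\sqrt D}\epsilon<\frac{17\Lambda^5\sqrt D}\epsilon\le T_w,
$$

a contradiction. $\square$

## E Convergence Analysis for PF-FedSW

We prove Theorem 4.4. By (7) with $\Lambda=\Lambda_*$, we have $\|\nabla J\|\le\Lambda_*^2$ everywhere. If $T'=0$, then $T$ is bounded by an absolute constant and the theorem follows. Assume $T'\ge1$.

**Resources.** The runs use at most $Y^2T'\le T/2$ rounds and $\lfloor KT/2\rfloor$ trajectories per agent. The final comparison uses $Y^2\le T/2$ rounds and $\lceil KT/2\rceil$ trajectories per agent. Runs with $\Lambda<\Lambda_*$ are still well defined, since $\nu\in\mathcal Q$ and each $C_k$ is compact. We need no guarantee on their outputs.

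**One good run.** Let $\Lambda$ be the power of two in $[\Lambda_*,2\Lambda_*)$. With $c$ from Theorem 4.3, put

$$
A_T=(\Lambda\log(8DT))^c,\qquad
\epsilon_0=\max\left\{\frac{2A_T\sqrt D}{T'},\ \Big(\frac{2A_TD^{3/4}}{NKT'}\Big)^{2/5}\right\}.
$$

Since $T'\ge T/(4Y^2)$, the number $\epsilon_0$ is bounded by an expression of the form claimed in the theorem. If $\epsilon_0>1/2$, then $\|\nabla J\|\le2\Lambda_*^2\epsilon_0$ and we are done.

Otherwise $\Lambda\le A_T\le T$ and $1/T\le\epsilon_0\le1/2$. The grid then contains a pair $(\Lambda,\epsilon)$ with $\epsilon_0\le\epsilon\le2\epsilon_0$. By Theorem 4.3, this run needs at most $T'/2$ rounds and $KT'/2+T'/2\le KT'$ trajectories per agent, so it is not stopped. Its output $x^\dagger$ satisfies

$$
\mathbb E\|\nabla J(x^\dagger)\|\le(11\Lambda+\Lambda_*^2)\epsilon .
$$

**The final comparison.** Let $e_x$ be the error of the gradient estimate at an output $x$. The final sample is independent of all outputs, and each summand has second moment at most $\Lambda_*^5$. Hence $\mathbb E\|e_x\|^2\le2\Lambda_*^5/(NKT)$, and

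$$
\mathbb E\max_x\|e_x\|\le Y\sqrt{\frac{2\Lambda_*^5}{NKT}}.
$$

The returned point satisfies $\|\nabla J(\hat\theta)\|\le\|\nabla J(x^\dagger)\|+2\max_x\|e_x\|$. Therefore

$$
\mathbb E\|\nabla J(\hat\theta)\|\le2(11\Lambda+\Lambda_*^2)\epsilon_0+2Y\sqrt{\frac{2\Lambda_*^5}{NKT}}.
$$

Since $(NKT)^{-1/2}\le(NKT)^{-2/5}$, this is the claimed bound. $\square$
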